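\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Rigidity of Minimizer Sets of Smooth Kurdyka-{\L}ojasiewicz Functions in the Superlinear Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qian and Pan proved that descent sequences of order $p$ converge superlinearly on Kurdyka-{\L}ojasiewicz (KL) functions of exponent $\theta<\frac{p}{p+1}$. We show that, if the objective has a locally Lipschitz $p$th derivative, the same inequality forces its set of minimizers to obey several classical theorems on real analytic sets. No analyticity or definability is assumed. The set has an integer Hausdorff dimension $d$, locally finite $d$-dimensional measure, semialgebraic tangent cones, and odd local Euler characteristic at every point. If it is compact, its $d$th homology modulo $2$ is nonzero. Consequently, a level-bounded function of this kind whose critical points are all global minimizers has exactly one minimizer. This extends a known fact on $C^2$ functions of exponent $1/2$ to the whole superlinear range, and to $C^\infty$ functions of any exponent. The threshold is exact: at $\theta=\frac{p}{p+1}$, uniqueness and the topological conclusions can fail for $C^{p,1}$ functions, while they still hold for $C^{p+1}$ functions.
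\end{abstract}

\medskip
\noindent
{\bf AMS:} 90C26; 26D10; 14P10; 58K05

\section{Introduction}\label{sec1}

Equip $\R^n$ with the Euclidean norm $\|\cdot\|$. For the problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}\Phi(x),
\end{equation}
Qian and Pan \cite{QP} extended the descent framework of Attouch et al. \cite{ABS} to an arbitrary order $p>0$. When $\Phi$ is continuously differentiable, their requirements on a sequence $\{x^k\}_{k\in\mathbb{N}}$ read as follows, with constants $c_1>0$ and $c_2\ge0$:
\begin{description}
 \item[H1.] $\Phi(x^k)-\Phi(x^{k+1})\ge c_1\|x^{k+1}-x^k\|^{p+1}$ for all $k$;
 \item[H2.] $\|\nabla\Phi(x^{k+1})\|\le c_2\|x^{k+1}-x^k\|^p$ for all $k$;
 \item[H3.] the sequence has a cluster point.
\end{description}
They obtained the Q-order $\frac{p}{\theta(p+1)}$ when $\Phi$ is a KL function of exponent $\theta\in(0,\frac{p}{p+1})$. We call this interval the \emph{superlinear range}. For an integer $p$, conditions H1 and H2 are what regularized Taylor methods deliver on the class $C^{p,1}$ of functions with a locally Lipschitz $p$th derivative. This paper studies what the solution set of \eqref{prob} can look like when $\Phi\in C^{p,1}$ has an exponent in the superlinear range.

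\subsection{Main Motivations}\label{sec1.1}

The attraction of a rate based on the KL property is that it appears to ask nothing of the solution set. Without smoothness this is literally so, since every nonempty closed set is the set of minimizers of a KL function of exponent $1/2$, namely its squared distance function \cite{Garrigos}. Smoothness changes the picture. With a Lipschitz gradient, an exponent below $1/2$ cannot occur at a minimizer unless the function is locally constant (see \cite{BMMN}). For the exponent $1/2$, Rebjock and Boumal \cite{RB} proved that the minimizers of a $C^2$ function form a manifold along which the function is Morse-Bott; see \cite{Feehan,AH} for analytic functionals. It follows that a $C^2$ function with a global Polyak-{\L}ojasiewicz inequality and a bounded set of minimizers has only one minimizer \cite{CRB,BenNejma}. These arguments rest on the Hessian having constant rank along the solution set. They stop at $\theta=1/2$, and for larger exponents the minimizers need not form a manifold, as $x^2y^2$ shows.

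For real analytic functions there is a substitute for the manifold property. Their zero sets carry a fundamental class modulo $2$ by Borel and Haefliger \cite{BH}, and have odd local Euler characteristic by Sullivan \cite{Sullivan}. Both theorems say that the set has no boundary. Less is known for smooth functions. Thom \cite{Thom} found a dense open set of manifold points in the zero set of a $C^\infty$ {\L}ojasiewicz ideal. B\"ar \cite{Bar} bounded the $(n-1)$-dimensional measure of the zero set of a smooth function that vanishes to finite order. The Kuiper-Kuo theorem \cite{Kuo} identifies a function topologically with its Taylor polynomial under a gradient inequality, but only at an isolated critical point. We know of no version of the theorems of Borel-Haefliger and Sullivan for smooth KL functions. They cannot be obtained by a change of variables: Remark \ref{sharp} (b) gives a $C^\infty$ function of exponent $3/4$ whose set of minimizers is homeomorphic to no analytic set.

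\subsection{Our Contributions}\label{sec1.2}

Let $\Phi\in C^{p,1}$ have the KL property of exponent $\theta<\frac{p}{p+1}$ at its minimizers, and let $Z$ be the set of these points. The main results are the following.
\begin{itemize}
 \item The Hausdorff dimension of $Z$ equals its topological dimension $d$, and $Z$ is rectifiable with locally finite $d$-dimensional measure. It has a semialgebraic tangent cone at every point, and a dense open part of it is locally a Lipschitz manifold (Theorem \ref{metric}).

 \item The set $Z$ has no boundary modulo $2$. Its local Euler characteristic is odd everywhere (Theorem \ref{local}), and $H_d(Z;\mathbb{Z}_2)\ne0$ when $Z$ is compact (Theorem \ref{global}). The latter is the central result. Since $Z$ need not be triangulable, we show that its blow-ups, counted with multiplicity modulo $2$, are real algebraic sets, and we patch this information together on a randomly perturbed mesh.

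 \item If moreover $\Phi$ is level-bounded and all its critical points are global minimizers, then $Z$ is one point. Every sequence obeying H1 and H2 then has Q-order $\frac{p(1-\theta)}{\theta}$, which exceeds the order in \cite{QP} (Theorem \ref{unique}).

 \item At $\theta=\frac{p}{p+1}$, uniqueness and both topological theorems fail in $C^{p,1}$. They hold in $C^{p+1}$, where they fail for every larger exponent (Remark \ref{sharp} (a)).
\end{itemize}
The results of Section \ref{sec3} also cover level sets through saddle points, provided that the gradient inequality holds on both sides of the level.

\section{Preliminaries}\label{sec2}

We write $\B(a,\rho)$ for a closed ball, $\B_\rho:=\B(0,\rho)$, and $X^\eta:=\{x\,|\,\dist(x,X)\le\eta\}$. Homology is singular with coefficients in $\mathbb{Z}_2$, and $\chi$ is the Euler characteristic. The level under study is normalized to be $0$.

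\begin{assumption}\label{ass}
 The set $\mathcal{O}\subset\R^n$ is open, $p\ge1$ is an integer, $\theta\in(0,1)$, the function $\Phi:\mathcal{O}\to\R$ has a nonempty zero set $Z$, and
 \begin{description}
  \item[(i)] either {\rm(a)} $\Phi\in C^{p,1}$ and $\theta<\frac{p}{p+1}$, or {\rm(b)} $\Phi\in C^{p+1}$ and $\theta=\frac{p}{p+1}$;
  \item[(ii)] every point of $Z$ has a neighborhood on which, for some $c>0$,
  \begin{equation}\label{KL}
   \|\nabla\Phi(x)\|\ge c|\Phi(x)|^\theta .
  \end{equation}
 \end{description}
\end{assumption}

\begin{remark}
 When $\Phi\ge0$ on $\mathcal{O}$, part (ii) is exactly the KL property of exponent $\theta$ at the minimizers. A $C^\infty$ function satisfies (i)(a) for every $\theta$, with $p$ large. The assumption is inherited by every open subset of $\mathcal{O}$ that meets $Z$.
\end{remark}

Put $q:=1/(1-\theta)$. The first lemma is the classical retraction of {\L}ojasiewicz \cite{Loj}.

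\begin{lemma}\label{flow}
 Under Assumption \ref{ass}, every compact $K\subset Z$ has a neighborhood $W$ in $\R^n$, a constant $C$ and a continuous map $\Psi:W\times[0,1]\to\mathcal{O}$ such that
 \[
  \Psi(x,0)=x,\qquad \Phi(\Psi(x,s))=(1-s)\Phi(x),\qquad \|\Psi(x,s)-x\|\le C|\Phi(x)|^{1/q}.
 \]
 In particular, $\Psi$ fixes the points of $Z\cap W$, and $\Psi(\cdot,1)$ takes its values in $Z$.
\end{lemma}
\begin{proof}
 Choose $\gamma,c>0$ such that \eqref{KL} holds on $K^{2\gamma}\subset\mathcal{O}$. Let $C:=q/c$, and let $W$ consist of the $x$ with $\dist(x,K)<\gamma$ and $C|\Phi(x)|^{1/q}<\gamma$. For $x\in W\setminus Z$, solve $\dot y=-\Phi(x)\nabla\Phi(y)/\|\nabla\Phi(y)\|^2$ with $y(0)=x$. While $y$ stays in $K^{2\gamma}$ and $s<1$, we have $\Phi(y(s))=(1-s)\Phi(x)$ and
 \[
  \|\dot y(s)\|\le c^{-1}|\Phi(x)|^{1-\theta}(1-s)^{-\theta}.
 \]
 The right side has integral $C|\Phi(x)|^{1/q}<\gamma$. So $y$ exists on $[0,1)$ and converges as $s\to1$, locally uniformly in $x$. Set $\Psi(x,s):=y(s)$, and $\Psi(x,s):=x$ for $x\in Z$. Continuity off $Z$ follows from the local Lipschitz continuity of the vector field, and on $Z$ from the bound on the displacement.
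\end{proof}

We use three facts on the topological dimension of separable metric spaces \cite{HW}.
\begin{description}
 \item[(D1)] A countable union of closed sets of dimension at most $m$ has dimension at most $m$.
 \item[(D2)] A subset of $\R^m$ of dimension $m$ has an interior point.
 \item[(D3)] If for every $\varepsilon>0$ a compact space has a continuous map into a space of dimension at most $m$ with fibers of diameter at most $\varepsilon$, then it has dimension at most $m$.
\end{description}
For basic semialgebraic geometry we refer to \cite{BCR}. We also use that a Hausdorff limit of members of a bounded semialgebraic family of compact sets is semialgebraic (see \cite{LS}), and that a bounded semialgebraic set of dimension $m$ is covered by $O(\lambda^{-m})$ balls of radius $\lambda\le1$ (see \cite{YC}).

A family of sets $X(u)$ is \emph{trivial} over $G$ if $\{(u,x)\,|\,u\in G,\ x\in X(u)\}$ is homeomorphic to a product $G\times X_0$ by a map preserving $u$. If an increasing family is trivial over an interval $[v,v']$, then the inclusion $X(v)\subset X(v')$ is a homotopy equivalence. Indeed, both fibers are deformation retracts of the total space, and $(u,x)\mapsto x$ is a left inverse of the inclusion of $X(v')$ in it. Let $\mathcal{P}$ be the space of polynomials on $\R^n$ of degree at most $p+1$.

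\begin{lemma}\label{hardt}
 Let $X(P,u)$, $(P,u)\in\mathcal{P}\times\R^m$, be a semialgebraic family of sets.
 \begin{description}
  \item[(i)] For each $P$ there is a polynomial $h_P\not\equiv0$ such that $X(P,\cdot)$ is trivial over every connected subset of $\{h_P\ne0\}$.
  \item[(ii)] Every sequence in $\mathcal{P}$ has a subsequence $\{P_j\}$ with a polynomial $h\not\equiv0$ such that, for every compact connected $G\subset\{h\ne0\}$, the family $X(P_j,\cdot)$ is trivial over $G$ for all large $j$.
 \end{description}
\end{lemma}
\begin{proof}
 By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, the family is trivial over each piece of a finite semialgebraic partition of $\mathcal{P}\times\R^m$. The pieces are described by the signs of finitely many polynomials $g_i(P,u)$. For (i), let $h_P$ be the product of those $g_i(P,\cdot)$ that do not vanish identically. Its degree is bounded, so for (ii) we may take a limit $h$ of the polynomials $h_{P_j}$ normalized to have norm one.
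\end{proof}

All parity statements below come from a theorem of Parusi\'nski and Szafraniec \cite{PS}: for a polynomial map from a real algebraic set to $\R^m$, the Euler characteristic of the fiber over $y$ is a finite sum of signs of polynomials in $y$.

\begin{lemma}\label{signs}
 Let $G_0,\ldots,G_l$ be polynomials such that, for every $y\in\R^m$, the set
 \[
  X(y):=\{x\,|\,G_0(x,y)=0,\ G_1(x,y)\ge0,\ldots,G_l(x,y)\ge0\}
 \]
 is compact. Then $2^l\chi(X(y))=\sum_i\sgn g_i(y)$ for finitely many polynomials $g_i$.
\end{lemma}
\begin{proof}
 For $I\subset\{1,\ldots,l\}$, let $X_I(y)$ be the compact algebraic set of the $(x,u)$ with $G_0=0$, $u_i^2=G_i$ for $1\le i\le l$, and $u_i=0$ for $i\in I$. The disjoint union of the $X_I(y)$ maps onto $X(y)$ with exactly $2^l$ points in each fiber. Hence $2^l\chi(X(y))=\sum_I\chi(X_I(y))$, and the quoted theorem applies to each term.
\end{proof}

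We recover the factor $2^l$ by alternating sums, in the manner of the specialization calculus of McCrory and Parusi\'nski \cite{MP}. Let $g(s,w)\not\equiv0$ be a polynomial, and let $c\,s^\alpha w^\beta$ be its nonzero term with $(\alpha,\beta)$ lexicographically least. If $w>0$ is small, and then $s>0$ is small, the four numbers $g(\pm s,\pm w)$ have the sign of this term. Therefore
\begin{equation}\label{alt}
 \sum_{\iota,\iota'\in\{-1,1\}}\iota\iota'\sgn g(\iota s,\iota'w)=
 \begin{cases}4\sgn c&\text{if $\alpha$ and $\beta$ are odd},\\ 0&\text{otherwise}.\end{cases}
\end{equation}

\section{Structural Analysis}\label{sec3}

Assumption \ref{ass} is in force in this section. Let $d$ be the topological dimension of $Z$, and let $\ell:=n-d$. Inequality \eqref{KL} survives an increase of $\theta$, so we may suppose that $q$ is rational.

Let $T_a$ be the Taylor polynomial of $\Phi$ at $a$, of degree $p$ in case (a) and $p+1$ in case (b). Following Yomdin's method \cite{YC}, we compare $\Phi$ with $T_a$ on small balls. Fix a compact $K\subset Z$ and $R\ge1$. By Assumption \ref{ass} (i), there is a positive nondecreasing function $\omega$ with $\omega(0+)=0$ such that
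\begin{equation}\label{taylor}
 |\Phi(x)-T_a(x)|\le\omega(\|x-a\|)\,\|x-a\|^q\quad\text{for $a\in K$ and $\|x-a\|$ small}.
\end{equation}
For $a\in K$ and small $\delta>0$, put $t:=\delta^q\,\omega((R+2)\delta)^{1/2}$ and
\[
 Z':=(Z-a)/\delta,\qquad F(x):=\Phi(a+\delta x)/t,\qquad P(x):=T_a(a+\delta x)/t .
\]
The level $t$ lies far above the Taylor error and far below $\delta^q$. The existence of such a level is what the threshold $\frac{p}{p+1}$ provides. By \eqref{taylor} and Lemma \ref{flow}, there is $\varepsilon=\varepsilon(\delta)>0$, independent of $a$ and tending to $0$ with $\delta$, such that:
\begin{description}
 \item[(R1)] $|F-P|\le\varepsilon$ on $\B_{R+2}$;
 \item[(R2)] the rescaled homotopy $\Psi$ moves each point of $\B_{R+1}\cap\{|F|\le2\}$ by at most $\varepsilon$, does not increase $|F|$, fixes the points of $Z'$, and ends with a map $r$ into $Z'$.
\end{description}
A \emph{blow-up sequence} is given by $a_j\in K$ and $\delta_j\to0$. We denote the corresponding objects by $Z_j,P_j,\varepsilon_j,r_j$, and set $A_j:=\B_{R+1}\cap\{|P_j|\le1\}$. By (R1), $Z_j\cap\B_{R+1}\subset A_j$ for large $j$.

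\begin{lemma}\label{blowup}
 Along a subsequence of any blow-up sequence, $A_j$ converges in the Hausdorff distance to a semialgebraic set $A$ with $\dim A\le d$.
\end{lemma}
\begin{proof}
 A subsequence converges, and its limit $A$ is semialgebraic. Suppose that $\dim A>d$. Then $\pi(A)$ has interior points for some coordinate projection $\pi$ onto $\R^{d+1}$. By Lemma \ref{hardt} (ii), along a further subsequence, there is a closed cube $Q\subset\pi(A)$ of dimension $d+1$ over which the family $u\mapsto A_j\cap\pi^{-1}(u)$ is trivial for large $j$. Its fibers are nonempty, because the center of $Q$ is a limit of points of $\pi(A_j)$. So $\pi$ has a continuous section $s_j:Q\to A_j$. By (R2), the map $r_j\circ s_j:Q\to Z_j$ has fibers of diameter at most $2\varepsilon_j$. Since $\dim Z_j=d$, this contradicts (D3).
\end{proof}

\subsection{Metric Structure}\label{sec3.1}

\begin{definition}\label{regular}
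 A point $a\in Z$ is regular along a linear subspace $V$ if $Z$ coincides near $a$ with the graph of a Lipschitz map from an open subset of $V^\perp$ to $V$.
\end{definition}

\begin{theorem}\label{metric}
 Under Assumption \ref{ass}, the following hold for every compact $K\subset Z$.
 \begin{description}
  \item[(i)] For each $s>d$ there are $C,\delta_0>0$ such that, for $a\in K$ and $0<\rho\le\delta\le\delta_0$, the set $Z\cap\B(a,\delta)$ is covered by at most $C(\delta/\rho)^s$ balls of radius $\rho$.
  \item[(ii)] For each $a\in Z$, the sets $(Z-a)/\delta$ converge as $\delta\downarrow0$, in the Painlev\'e-Kuratowski sense, to a semialgebraic cone of dimension at most $d$.
  \item[(iii)] The set $Z$ lies in countably many $d$-dimensional Lipschitz graphs. The regular points form a dense open subset of $Z$, and some point is regular along a subspace of dimension $\ell$. In particular, the Hausdorff dimension of $Z$ is $d$.
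  \item[(iv)] In case {\rm(a)}, there is $C$ such that the Hausdorff measure satisfies $\mathcal{H}^d(Z\cap\B(a,\rho))\le C\rho^d$ for all $a\in K$ and all small $\rho$.
 \end{description}
\end{theorem}
\begin{proof}
 Let $K'$ be a compact neighborhood of $K$ in $Z$.

 \noindent
 {\bf(i)} We pass from blow-ups to coverings in the usual way (cf. \cite{BL}). We claim that there are $\lambda_0,\delta_0>0$ with this property: for $a\in K'$ and $\delta\le\delta_0$, there is $\lambda\in[\lambda_0,\frac12]$ such that $Z\cap\B(a,\delta)$ is covered by at most $\lambda^{-s}$ balls of radius $\lambda\delta$ centered in it. Otherwise there is a blow-up sequence whose $j$th term fails for every $\lambda\in[\frac1j,\frac12]$. For some small $\lambda$, the limit $A$ of Lemma \ref{blowup} is covered by at most $\lambda^{-s}$ balls of radius $\lambda/4$. For large $j$ the doubled balls cover $Z_j\cap\B_1$. Moving their centers into this set and doubling again gives a contradiction.

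 Start from $\B(a,\delta)$ with $a\in K$, and apply the claim repeatedly to every ball of radius larger than $\rho$. All centers stay within $2\delta$ of $a$, hence in $K'$ if $\delta_0$ is small. The sum of the $s$th powers of the radii never increases, and the final radii lie in $[\lambda_0\rho,\rho]$. So at most $(\delta/(\lambda_0\rho))^s$ balls remain.

 \noindent
 {\bf(ii)} Let $a=0$. For $\kappa>0$, consider the closed semialgebraic set
 \begin{equation}\label{horn}
  S_\kappa:=\{x\,|\,|T_0(x)|\le\kappa\|x\|^q\}.
 \end{equation}
 By \eqref{taylor} and Lemma \ref{flow}, near $0$ we have $Z\subset S_\kappa$, and $\dist(x,Z)\le C(2\kappa)^{1/q}\|x\|$ for $x\in S_\kappa$. The limit $\varphi_\kappa(u):=\lim_{\delta\downarrow0}\dist(\delta u,S_\kappa)/\delta$ exists and is semialgebraic in $(\kappa,u)$. All cluster values of $\dist(\delta u,Z)/\delta$ lie between $\varphi_\kappa(u)$ and $\varphi_\kappa(u)+2C(2\kappa)^{1/q}\|u\|$. Hence $\dist(\cdot,Z/\delta)$ converges to the semialgebraic function $\varphi:=\lim_{\kappa\downarrow0}\varphi_\kappa$. The convergence is locally uniform, as these functions are $1$-Lipschitz. So $Z/\delta$ converges to the cone $\{\varphi=0\}$, which has dimension at most $d$ by Lemma \ref{blowup}.

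 \noindent
 {\bf(iii)} For $V$ in a countable dense set of $\ell$-dimensional subspaces and an integer $m\ge1$, let
 \[
  Z_{V,m}:=\{a\in Z\,|\,\dist(a+v,Z)\ge\|v\|/m\ \text{ for all $v\in V$ with }\|v\|\le1/m\}.
 \]
 These sets are closed in $Z$. They cover $Z$ by the proof of (ii), since a dense open set of subspaces $V$ meets a given closed semialgebraic cone of dimension at most $d$ only at $0$. Let $a\in Z_{V,m}$ and $b\in Z\cap\B(a,1/m)$, and write $b-a=u+v$ with $u\in V^\perp$ and $v\in V$. Then
 \begin{equation}\label{cone}
  \|v\|\le m\dist(a+v,Z)\le m\|u\|.
 \end{equation}
 Cover each $Z_{V,m}$ by countably many compact subsets of diameter at most $1/(2m)$. By \eqref{cone}, each of them is a Lipschitz graph over its projection to $V^\perp$.

 By (D1), one of these subsets, say $K_0$, has dimension $d$. By (D2), its projection contains a ball around the projection of some $a\in K_0$. Any $b\in Z$ close to $a$ has the same projection as some $a'\in K_0$, and \eqref{cone} applied at $a'$ gives $b=a'$. Thus $a$ is regular along $V$. Regularity is an open condition, and density follows by applying this argument to each open subset of $\mathcal{O}$ that meets $Z$.

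 \noindent
 {\bf(iv)} If $d=0$, then $Z$ is discrete by (ii), and the case $d=n$ is trivial. Let $0<d<n$ and $\alpha:=(p+1)/q-1>0$. Choose $L$ and a small $\rho_0$ such that $|\Phi-T_a|\le L\|\cdot-a\|^{p+1}$ on $\B(a,\rho_0)$ for all $a\in K'$. The set
 \[
  S(a):=\{x\,|\,0<\|x-a\|\le\rho_0,\ |T_a(x)|\le L\|x-a\|^{p+1}\}
 \]
 contains $Z\cap\B(a,\rho_0)\setminus\{a\}$, and $\dist(x,Z)=O(\|x-a\|^{1+\alpha})$ on it by Lemma \ref{flow}. All constants here are uniform in $a\in K'$. By (i) with $s=d+\frac12$, the part of $S(a)$ where $\rho/2\le\|x-a\|\le\rho$ is covered by $O(\rho^{-\alpha(d+1/2)})$ balls of radius $O(\rho^{1+\alpha})$.

 Let $V$ be a uniformly random subspace of dimension $\ell$, and put
 \[
  I(a,V):=\{\log\|x-a\|\,|\,x\in S(a)\cap(a+V)\}.
 \]
 Each of the above balls meets $a+V$ with probability $O(\rho^{\alpha d})$, and then contributes a length $O(\rho^\alpha)$ to $I(a,V)$. Summing $O(\rho^{\alpha/2})$ over $\rho=2^{-i}\rho_0$ shows that $I(a,V)$ has bounded expected length. It also has a bounded number of components, by semialgebraicity. So there is an integer $N$ such that, for each $a\in K'$, with probability at least $\frac12$ the pair $(a,V)$ is \emph{good} in the following sense: $\lfloor\log\|b-a\|\rfloor$ takes at most $N$ values as $b$ ranges over $Z\cap(a+V)\cap\B(a,\rho_0)\setminus\{a\}$. The good pairs form a Borel set.

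 A finite set in which every point sees at most $N$ such values has at most $C_n^N$ elements, where $C_n$ depends only on $n$. Indeed, if its diameter is $D>0$, each point has another at distance at least $D/2$. Split the set into $C_n$ parts of diameter at most $D/6$. Within its part each point sees at most $N-1$ values, and induction applies.

 Now let $a_0\in K$, and let $\rho\le\rho_0/2$ be so small that $Z\cap\B(a_0,\rho)\subset K'$. Each translate of $V$ contains at most $C_n^N$ points $a\in Z\cap\B(a_0,\rho)$ with $(a,V)$ good. By (iii) and the area formula \cite[Section 3.2]{Federer},
 \[
  \int_{Z\cap\B(a_0,\rho)}\mathbf{1}_{\{(a,V)\ \rm good\}}\,J_V(a)\,d\mathcal{H}^d(a)\le C\rho^d,
 \]
 where $J_V(a)$ is the Jacobian of the projection to $V^\perp$ on the tangent plane at $a$. By rotation invariance there is $c>0$ such that $J_V(a)\ge c$ with probability at least $\frac34$. The integrand therefore has expectation at least $c/4$, and Tonelli's theorem gives the result.
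\end{proof}

\subsection{Local Topology}\label{sec3.2}

The next theorem is the analogue of Sullivan's. It excludes, for instance, a point near which $Z$ is a closed half-space, or a union of three arcs with a common endpoint.

\begin{theorem}\label{local}
 Under Assumption \ref{ass}, for every $a\in Z$, the local homology $H_*(Z,Z\setminus\{a\})$ has finite dimension and odd Euler characteristic.
\end{theorem}
\begin{proof}
 Let $a=0$, let $S_\kappa$ be as in \eqref{horn}, and put $L(\rho,\kappa):=S_\kappa\cap\{\|x\|=\rho\}$. Take an integer $m\ge1$ with $mq\in\mathbb{N}$, and define
 \[
  X(s,w):=\{x\,|\,\|x\|^2=s,\ T_0(x)^{2m}\le w s^{mq}\}.
 \]
 Then $X(\rho^2,\kappa^{2m})=L(\rho,\kappa)$. For $s,w>0$, the three sets obtained from $X(s,w)$ by changing signs of the parameters are empty. Lemma \ref{signs} with $l=1$ and \eqref{alt} show that $4$ divides $2\chi(L(\rho,\kappa))$ when $\kappa$ is small and then $\rho$ is small.

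 Apply Lemma \ref{hardt} (i) to the family $L$, and expand the resulting polynomial in powers of $\rho$. Its lowest coefficient has no zero for small $\kappa>0$. So for each small $\kappa$ the family is trivial over $(0,\rho]\times[\kappa,3\kappa]$, if $\rho$ is small. The sets $S_\kappa\cap\B_\rho$ and $S_{3\kappa}\cap\B_\rho$ are cones over their links by \cite[Theorem 9.3.6]{BCR}, and the inclusion of the punctured sets is a homotopy equivalence. Hence $S_\kappa\subset S_{3\kappa}$ induces an isomorphism of the local homologies at $0$. These have finite dimension and the odd Euler characteristic $1-\chi(L(\rho,\kappa))$.

 For $x\in S_\kappa$ near $0$, we have $|\Phi(x)|\le\frac32\kappa\|x\|^q$. If $\kappa$ is small, Lemma \ref{flow} gives $\frac34\|x\|^q\le\|\Psi(x,s)\|^q\le2\|x\|^q$. So $\Psi(x,s)\ne0$ when $x\ne0$, and $\Psi(x,s)\in S_{3\kappa}$ by \eqref{taylor}. Thus $\Psi(\cdot,1)$ induces a map from the local homology of $S_\kappa$ to that of $Z$. It is a left inverse of the map induced by the local inclusion $Z\subset S_\kappa$. By the homotopy $\Psi$ and the isomorphism above, it is also a right inverse.
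\end{proof}

\subsection{Global Topology}\label{sec3.3}

For a compact polyhedron, Theorem \ref{local} would imply that the sum of the $d$-simplices is a cycle. As $Z$ may have no triangulation, we construct instead an intersection number of $Z$ with small $\ell$-simplices. It is defined by ranks of inclusion maps, as in homology inference \cite{CEH}. We assume $d\ge1$ until Theorem \ref{global}, and we use the rescaled objects of (R1) and (R2) with $\varepsilon\le\frac14$. For a compact $X\subset\B_R$ and $0\le\eta\le\eta'\le1$, define
\[
 \beta_i(X;\eta,\eta'):={\rm rank}\big(H_i(Z'\cap X^{\eta})\to H_i(Z'\cap X^{\eta'})\big),
 \qquad M(\eta,v):=X^\eta\cap\{|P|\le v\}.
\]

\begin{lemma}\label{stable}
 Let $\varepsilon\le v\le1$ and $0\le\eta_-<\eta_+\le1$. Suppose that all inclusions among the sets $M$ with parameters in $[\eta_-,\eta_+]\times[v,v+2\varepsilon]$ are homotopy equivalences. Then
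 \[
  \beta_i(X;\eta,\eta')=\dim H_i(M(\eta_+,v))\quad\text{whenever }\ \eta_-+\varepsilon\le\eta\le\eta'-\varepsilon\ \text{ and }\ \eta'\le\eta_+ .
 \]
\end{lemma}
\begin{proof}
 By (R1) and (R2), the inclusion that defines $\beta_i$ factors as
 \[
  Z'\cap X^\eta\ \subset\ M(\eta'-\varepsilon,v)\ \xrightarrow{\ r\ }\ Z'\cap X^{\eta'}.
 \]
 Moreover, for $\xi\le1-\varepsilon$, the map $r$ on $M(\xi,v)$ is homotopic to the inclusion within $M(\xi+\varepsilon,v+2\varepsilon)$. Taking $\xi=\eta-\varepsilon$ shows that the first map of the factorization is onto in homology. Taking $\xi=\eta'-\varepsilon$ shows that the second is one-to-one in homology.
\end{proof}

The next lemma is where real algebraic sets appear: the parity of the multiplicity of a blow-up is generically constant on each irreducible algebraic set.

\begin{lemma}\label{parity}
 Let $\{P_j\}\subset\mathcal{P}$, and let $\Gamma\subset\R^n$ be an irreducible algebraic set. Along a subsequence, there are $\mu\in\{0,1\}$ and a proper algebraic subset $\Gamma'$ of $\Gamma$ such that, for every $z\in\Gamma\setminus\Gamma'$,
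 \[
  \chi\big(\B(z,\eta)\cap\{|P_j|\le v\}\big)\equiv\mu\pmod 2
 \]
 whenever $v>0$ is small, then $\eta>0$ is small, and then $j$ is large.
\end{lemma}
\begin{proof}
 Let $X(z,s,w,P):=\{x\,|\,\|x-z\|^2\le s,\ P(x)^2\le w\}$. By Lemma \ref{signs},
 \[
  4\chi(X(z,s,w,P))=\sum_i\sgn g_i(z,s,w,P).
 \]
 The restrictions of the $g_i(\cdot,P_j)$ to $\Gamma\times\R^2$ lie in a space of finite dimension. Along a subsequence, for each $i$, either they all vanish, and we discard $i$, or their normalizations converge to some $\overline g_i\not\equiv0$. Expand $\overline g_i$ in powers of $s$ and $w$. Let $c_i(z)s^{\alpha_i}w^{\beta_i}$ be the lexicographically least term whose coefficient is not identically zero on $\Gamma$. By irreducibility, $\Gamma':=\Gamma\cap\{\prod_ic_i=0\}$ is a proper subset of $\Gamma$.

 Fix $z\in\Gamma\setminus\Gamma'$, a small $w=v^2$, and then a small $s=\eta^2$. The numbers $\overline g_i(z,\pm s,\pm w)$ are nonzero, so for large $j$ they have the signs of $g_i(z,\pm s,\pm w,P_j)$. The set $X$ is empty when one of its two scalar parameters is negative. Hence \eqref{alt} gives
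 \[
  \chi(X(z,s,w,P_j))=\sum_{i:\ \alpha_i,\beta_i\ \rm odd}\sgn c_i(z).
 \]
 Each term is $\pm1$, and the number of terms does not depend on $z$.
\end{proof}

Define the \emph{weight} of a possibly degenerate $\ell$-simplex $\sigma\subset\B_R$ by
\begin{equation}\label{weight}
 e(\sigma):=\sum_i(-1)^i\beta_i(\sigma;\varepsilon,\sqrt\varepsilon).
\end{equation}
This is an integer, since the inclusion involved factors through the compact semialgebraic set $M(\varepsilon,1)$. Call a tuple of $\ell+2$ points of $\B_R$ \emph{odd} if the weights of the $\ell+2$ facets of the simplex that it spans have an odd sum.

\begin{proposition}\label{cocycle}
 The outer Lebesgue measure of the set of odd tuples tends to $0$ as $\delta\to0$, uniformly in $a\in K$.
\end{proposition}
\begin{proof}
 Suppose that it is at least $\gamma>0$ along a blow-up sequence. We pass to subsequences finitely many times, and $\beta_i$, $e$ and $M$ refer to the $j$th term.

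 \noindent
 {\bf Step 1: the weights are locally constant.} Let $\Lambda$ be the standard $\ell$-simplex. Apply Lemma \ref{hardt} (ii) to the family
 \begin{equation}\label{family}
  (y_0,\ldots,y_\ell,v)\mapsto\big\{\lambda\in\Lambda\,\big|\,|P_j(\textstyle\sum_m\lambda_my_m)|\le v\big\},
 \end{equation}
 and fix $v\in(0,1)$ with $h(\cdot,v)\not\equiv0$. Let $\Omega$ be the set of affinely independent $(\ell+2)$-tuples in the interior of $\B_R$ such that $h(\cdot,v)\ne0$ at every facet. It is open and has full measure. Given a tuple in $\Omega$, choose $c\in(0,1)$ such that $h$ remains nonzero when the vertices of a facet move by at most $2c$ and the level ranges over $[v,v+c]$. Let $G\subset\Omega$ be an open ball of radius at most $c$ around the tuple.

 Let $\sigma$ be a facet, with vertices $y_m$, of a tuple in $G$, and put
 \[
  \widetilde M(\eta,v'):=\big\{(u,\lambda)\in\B_\eta\times\Lambda\,\big|\,|P_j(u+\textstyle\sum_m\lambda_my_m)|\le v'\big\}.
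 \]
 For large $j$, uniformly on $G$, the triviality of \eqref{family} shows that all inclusions among these sets with $(\eta,v')\in[0,c]\times[v,v+c]$ are homotopy equivalences. It also shows that their homotopy type does not depend on the tuple in $G$. The map $(u,\lambda)\mapsto u+\sum_m\lambda_my_m$ sends $\widetilde M(\eta,v')$ onto the set $M(\eta,v')$ formed with $X=\sigma$. It has convex fibers, and the nearest point projection onto $\sigma$ gives a continuous section. So it is a homotopy equivalence. Lemma \ref{stable} now yields, for large $j$,
 \begin{equation}\label{const}
  \beta_i(\sigma;\eta,\eta')\ \text{ is the same for all tuples in $G$ and all }\ \varepsilon_j\le\eta\le\eta'-\varepsilon_j,\ \eta'\le c.
 \end{equation}
 Finitely many such balls $G$ cover $\Omega$ up to a set of measure less than $\gamma$. Hence, along a subsequence, one fixed ball $G$ consists entirely of odd tuples.

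 \noindent
 {\bf Step 2: a generic simplex.} Let $A$ be the limit in Lemma \ref{blowup}, and let $\Gamma_1,\ldots,\Gamma_N$ be the irreducible components of dimension $d$ of its Zariski closure (possibly $N=0$). Lemma \ref{parity} provides $\mu_m$ and $\Gamma_m'$ for each $\Gamma_m$. Let $\Sigma$ be the union of the other components, the sets $\Gamma'_m$, the singular sets of the $\Gamma_m$, and the intersections of distinct $\Gamma_m$. Then $\dim\Sigma<d$.

 By Sard's theorem, almost every tuple in $G$ spans a simplex $\Delta$ with the following properties. Its boundary misses $\Sigma$. Its facets meet each $\Gamma_m$ transversally, in finitely many relatively interior points. Its affine hull meets each $\Gamma_m$ in an algebraic set of dimension at most one. Fix such a $\Delta$. A real algebraic curve has an even number of half-branches at every point \cite[Section 9.5]{BCR}. So $\Gamma_m\cap\Delta$ is a finite graph whose vertices of odd degree are exactly its points on $\partial\Delta$. Therefore
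 \begin{equation}\label{even}
  \#(\Gamma_m\cap\partial\Delta)\ \text{ is even for every } m.
 \end{equation}

 \noindent
 {\bf Step 3: computing the weights.} Let $\sigma$ be a facet of $\Delta$, and let $X:=\sigma\cap\bigcup_m\Gamma_m$. This is a finite set that contains $\sigma\cap A$. For each $z\in X$, apply Lemma \ref{hardt} (ii) to the family $(\eta,v')\mapsto\B(z,\eta)\cap\{|P_j|\le v'\}$, and call the resulting polynomial $h_z$. Choose $v_z\in(0,1)$ small enough for Lemma \ref{parity}, with $h_z(\cdot,v_z)\not\equiv0$. Then choose $\eta_*\le c$ small enough for that lemma, such that the balls $\B(z,\eta_*)$ are disjoint and no $h_z(\cdot,v_z)$ vanishes on $(0,\eta_*]$. For any fixed $0<\eta<\eta'\le\eta_*$ and all large $j$, Lemma \ref{stable} with $\eta_-=\eta/2$ gives
 \begin{equation}\label{points}
  \beta_i(X;\eta,\eta')=\sum_{z\in X}\dim H_i\big(\B(z,\eta_*)\cap\{|P_j|\le v_z\}\big).
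 \end{equation}
 Since $A_j\to A$ and $\sigma\cap A\subset X$, there is $\eta\in(0,\eta_*/4)$ such that, for large $j$,
 \[
  Z_j\cap X^{\eta}\subset Z_j\cap\sigma^{\eta}\subset Z_j\cap\sigma^{2\eta}
  \subset Z_j\cap X^{\eta_*/2}\subset Z_j\cap X^{\eta_*}\subset Z_j\cap\sigma^{\eta_*}.
 \]
 The rank of a composition is at most that of each factor. Hence
 \[
  \beta_i(X;\eta,\eta_*)\le\beta_i(\sigma;\eta,2\eta)\quad\text{and}\quad
  \beta_i(\sigma;\eta,\eta_*)\le\beta_i(X;\eta_*/2,\eta_*).
 \]
 So the numbers in \eqref{const} and \eqref{points} coincide. By Lemma \ref{parity}, for large $j$,
 \[
  e(\sigma)\equiv\sum_m\mu_m\,\#(\Gamma_m\cap\sigma)\pmod2 .
 \]
 Summing over the facets and using \eqref{even}, we find that the tuple spanning $\Delta$ is not odd. This contradicts the choice of $G$.
\end{proof}

An \emph{affine chain} is a finite sum modulo $2$ of possibly degenerate simplices in $\R^n$, each given by its set of vertices. Such chains compute the homology of open subsets of $\R^n$. We say that a nondegenerate $\ell$-simplex \emph{crosses} $Z$ if it meets $Z$ in exactly one point, and this point is relatively interior to the simplex and regular along its direction space.

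\begin{theorem}\label{global}
 Suppose that Assumption \ref{ass} holds.
 \begin{description}
  \item[(i)] Let $d\ge1$, and let $E$ be an affine $(\ell+1)$-chain whose support misses $\overline Z\setminus Z$. If every simplex of $\partial E$ either misses $Z$ or crosses it, then the number of crossing simplices is even.
  \item[(ii)] If $Z$ is compact, then $H_d(Z;\mathbb{Z}_2)\ne0$.
 \end{description}
\end{theorem}
\begin{proof}
 {\bf(i)} We may assume that each crossing point $a$ is the barycenter of its simplex $\sigma$. Indeed, for $\ell\ge1$, take a small $\ell$-simplex $\sigma'\subset\sigma$ with barycenter $a$, and a chain $E'$ in $\sigma\setminus\{a\}$ with $\partial E'=\partial\sigma+\partial\sigma'$. Then add to $E$ a chain in $\sigma$ bounded by the cycle $\sigma+\sigma'+E'$.

 View $E$ as a finite abstract simplicial complex mapped affinely to $\R^n$. Take its edgewise subdivision of order $N$ \cite{EG}, where $N\equiv1$ modulo $\ell+1$ is large, and put $\delta:=1/N$. The small simplices have images of diameter at most $C_0\delta$, and each vertex belongs to at most $C_0$ of them, with $C_0$ independent of $N$. By the choice of $N$, the subdivision of an $\ell$-simplex $\sigma$ with barycenter $a$ contains the central simplex $a+\delta(\sigma-a)$.

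 Fix a small $\tau\in(0,1)$, independent of $N$. Move the images of the vertices by independent random vectors, uniformly distributed in $\B_{\tau\delta}$. Let $K$ be the intersection of $Z$ with a small closed neighborhood of the support of $E$; it is compact. Let $R:=C_0+4$, and take the corresponding $\varepsilon=\varepsilon(\delta)$. In the original coordinates, the weight \eqref{weight} of a small simplex $\sigma$ is computed from the inclusion $Z\cap\sigma^{\varepsilon\delta}\subset Z\cap\sigma^{\sqrt\varepsilon\delta}$. It does not depend on the center of rescaling.

 If a small $(\ell+1)$-simplex is farther than $2\delta$ from $Z$ before the perturbation, all its facets have weight $0$ afterwards. Otherwise it stays in a fixed ball $\B(a,R\delta)$ with $a\in K$. By Proposition \ref{cocycle}, the outcomes for which it is odd lie in an event of probability $o(1)$ as $N\to\infty$, uniformly over the simplices. This event can be chosen to depend only on the vertices of that simplex, so it is independent of all the other such events except at most $D:=(\ell+2)C_0$. The Lov\'asz local lemma \cite{AS} states that all these events are avoided with positive probability once each has probability at most $1/(3(D+1))$. For large $N$ we can thus fix a perturbation with no odd simplex. Summing over the small $(\ell+1)$-simplices gives
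 \begin{equation}\label{total}
  \sum e(\sigma)\equiv0\pmod 2,
 \end{equation}
 where $\sigma$ runs over the perturbed small simplices of $\partial E$.

 It remains to evaluate these weights. A simplex of $\partial E$ that misses $Z$ is at positive distance from $Z$, and contributes nothing for large $N$. Consider a crossing simplex, with crossing point $0$ and direction space $V$. On it, $\dist(x,Z)\ge c\|x\|$ for some $c>0$. So its noncentral small simplices are at distance at least $c'\delta$ from $Z$, with $c'>0$ fixed. They have weight $0$ if $\tau$ is small and $N$ is large.

 Near $0$, write $Z=\{(u,g(u))\}\subset V^\perp\times V$ with $g$ Lipschitz. The perturbed central simplex $\widehat\sigma$ lies in a plane $\{(\psi(y),y)\,|\,y\in V\}$, where $\psi$ is affine with slope $O(\tau)$ and $\|\psi(0)\|=O(\tau\delta)$. For small $\tau$, the map $g\circ\psi$ is a $\frac12$-contraction of a ball of radius $O(\tau\delta)$. Its fixed point gives a point $b\in\widehat\sigma\cap Z$, and the contraction property gives $\dist(x,Z)\ge c''\|x-b\|$ on $\widehat\sigma$, with $c''>0$ fixed. Hence $Z\cap\widehat\sigma^{\varepsilon\delta}$ contains $b$ and lies in the graph of $g$ over a ball of radius $O(\varepsilon\delta)$. This graph is contractible, and it lies in $Z\cap\widehat\sigma^{\sqrt\varepsilon\delta}$ for large $N$. So $e(\widehat\sigma)=1$. The sum in \eqref{total} is therefore the number of crossing simplices.

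 \noindent
 {\bf(ii)} The case $d=0$ is trivial, so let $d\ge1$. By Theorem \ref{metric} (iii), some $\ell$-simplex $\sigma$ crosses $Z$. If $\ell=0$, a segment from $\sigma$ to a point outside $Z$ contradicts (i). So $\ell\ge1$. If $\partial\sigma$ bounded an affine chain $E'$ in $\R^n\setminus Z$, the cycle $\sigma+E'$ would bound in $\R^n$ and would have exactly one crossing simplex, again contradicting (i). Thus $\widetilde H_{\ell-1}(\R^n\setminus Z)\ne0$. By Alexander duality \cite[Section 6.2]{Spanier}, this group is the \v{C}ech cohomology of $Z$ in degree $n-\ell=d$. By Lemma \ref{flow} with $K=Z$, the set $Z$ is a neighborhood retract in $\R^n$. So its \v{C}ech and singular cohomologies agree, and $H_d(Z;\mathbb{Z}_2)\ne0$.
\end{proof}

\section{Uniqueness of Minimizers}\label{sec4}

We return to problem \eqref{prob}. Descent methods are guaranteed to reach a global solution when $\Phi$ has no other critical points, and hypotheses of this type are often used in order to allow for nonunique solutions. In the superlinear range, a bounded solution set leaves no such freedom.

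\begin{theorem}\label{unique}
 Let $\Phi:\R^n\to\R$ have minimum value $0$ and satisfy Assumption \ref{ass} with $\mathcal{O}=\R^n$. Suppose that one of the following holds:
 \begin{itemize}
  \item $\Phi$ is level-bounded and all its critical points are global minimizers;
  \item inequality \eqref{KL} holds on $\R^n$ and the set of minimizers is bounded.
 \end{itemize}
 Then $\Phi$ has exactly one minimizer $x^*$. In case {\rm(a)}, every sequence satisfying H1 and H2 converges to $x^*$, and for some $C>0$ and all large $k$,
 \[
  \|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{\frac{p(1-\theta)}{\theta}}.
 \]
\end{theorem}
\begin{proof}
 In both situations $Z$ is compact, and \eqref{KL} holds on each sublevel set with a constant depending on the level. In the first situation this follows by compactness. The construction of Lemma \ref{flow} therefore works with $W=\R^n$, with $C$ uniform on each sublevel set. So $Z$ is contractible, and Theorem \ref{global} (ii) forces $d=0$. By Theorem \ref{metric} (ii), $Z$ is discrete. Being connected, it is a single point $x^*$.

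 Now $\Psi(x,1)=x^*$, so on each sublevel set
 \[
  \|x-x^*\|\le C\Phi(x)^{1-\theta}\le C'\|\nabla\Phi(x)\|^{(1-\theta)/\theta}.
 \]
 Put $\nu:=p(1-\theta)/\theta$, which exceeds $1$ in case (a), and $r_k:=\|x^k-x^*\|$. By H1, the iterates stay in one sublevel set and $\|x^{k+1}-x^k\|\to0$. By H2, $r_{k+1}\le C''\|x^{k+1}-x^k\|^\nu$. Hence $r_k\to0$ and $r_{k+1}\le2^\nu C''(r_k^\nu+r_{k+1}^\nu)$. For large $k$, the last term is absorbed by the left side.
\end{proof}

The order in Theorem \ref{unique} is that of \cite[Theorem 3.2]{QP} multiplied by $(p+1)(1-\theta)>1$. Read in the other direction, the theorem says that a level-bounded $C^\infty$ function with more than one minimizer either has a critical point that is not a global minimizer, or has no KL exponent at one of its minimizers.

\begin{remark}\label{sharp}
 {\bf(a)} The threshold in Assumption \ref{ass} (i) is exact. The function
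 \[
  \Phi(x):=\max\{\|x\|^2-1,0\}^q
 \]
 is convex and level-bounded for $q\ge2$, and $\|\nabla\Phi\|\ge2q\,\Phi^{1-1/q}$ on $\R^n$. For $q=p+1$ it is $C^{p,1}$ with exponent $\frac{p}{p+1}$. For $q>p+1$ it is $C^{p+1}$, and its exponent can be any number in $(\frac{p}{p+1},1)$. Its minimizers form the unit ball, which has $H_n=0$ and has zero local homology at boundary points. So Theorems \ref{local}, \ref{global} and \ref{unique} all fail.

 \noindent
 {\bf(b)} The set $Z$ need not be triangulable, even for a $C^\infty$ function with a global gradient inequality. Let $h(t):=e^{-1/t^2}\sin(1/t)$, with $h(0):=0$, and define on $\R^4$
 \[
  \Phi(x,y,z,t):=x^2y^2+x^2z^2+y^2w^2,\qquad w:=z-h(t).
 \]
 Then $\Phi_x=2x(y^2+z^2)$, $\Phi_y=2y(x^2+w^2)$ and $\Phi_z=2x^2z+2y^2w$. We claim that one of these has absolute value at least $\Phi^{3/4}/8$. By homogeneity and symmetry in $(x,y,z,w)$, we may assume $\Phi=1$ and $|y|\le|x|$, so that $|y|\le1$. Put $u:=y^2(x^2+w^2)$. If $u\ge\frac1{16}$, then $|\Phi_y|\ge2u\ge\frac18$. Otherwise $x^2z^2\ge\frac{15}{16}$ and $|y^2w|\le\frac14$. This gives $|\Phi_x|\ge1$ when $|x|\le1$, and $|\Phi_z|\ge1$ when $|x|>1$.

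 The set $Z$ is the union of the surfaces $\{x=y=0\}$, $\{y=z=0\}$ and $\{x=w=0\}$. The points where it is not a topological manifold form the union of the $t$-axis and the graph of $h$ in the $(t,z)$-plane. This set is not locally contractible at the origin, whereas the non-manifold points of a polyhedron form a subpolyhedron. Hence $Z$ is homeomorphic to no polyhedron, and so to no real analytic set.

 \noindent
 {\bf(c)} Away from minimizers, the results concern level sets and not critical sets. For any $h\in C^\infty(\R)$, the function $\Phi(x,y):=y^3+h(x)^2y$ satisfies $\Phi_y\ge y^2+h(x)^2\ge|\Phi|^{2/3}$. Its zero set is a line, while its critical set $h^{-1}(0)\times\{0\}$ can be a Cantor set.
\end{remark}

\section{Conclusions}

For $C^{p,1}$ objectives, the inequality $\theta<\frac{p}{p+1}$ that yields superlinear convergence in \cite{QP} also makes the solution set rigid. Below the threshold this set has an integer dimension, locally finite measure and no boundary modulo $2$, and it is a single point if the objective is level-bounded without other critical points. At the threshold it can be a ball. Our results do not cover objectives with a nonsmooth term. We also leave open whether the measure bound of Theorem \ref{metric} (iv) holds in the borderline case (b), and whether the dense open manifold part can always be taken of class $C^1$.

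\end{document}
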